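\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\MSPE}{{\rm MSPE}}

\begin{document}
\title{A Short Proof of Asymptotic Optimality\\ in Small Area Causal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Zhang and Jiang (2026) showed that, under a linear mixed model, the empirical best predictor (EBP) of an area-specific causal effect has, asymptotically, the smallest possible mean squared prediction error (MSPE). We give a short, self-contained proof under the same conditions. It rests on one observation: in coordinates that make the mean and the covariance matrix linear, the expected score points toward the true parameter everywhere, not only locally. The proof needs no Taylor expansion and no derivative of the log-likelihood beyond the first. It also shows that the excess MSPE is $O(1/m)$, uniformly over the $m$ areas, whichever root of the likelihood equation in a fixed compact set is used. Asymptotic normality of the EBP follows as a corollary.

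\vspace{2mm}

\noindent{\bf Keywords:} asymptotic optimality, empirical best prediction, likelihood equation, linear covariance structure, MSPE, small area
\end{abstract}

\section{Introduction}
In the potential-outcome framework of Neyman (1923) and Rubin (1974), each unit has one outcome under treatment and another under control, and at most one of the two is seen. Small area causal inference concerns the average difference between them within each of $m$ subpopulations, from each of which only a few units are sampled. As elsewhere in small area estimation (e.g., Rao and Molina 2015), a linear mixed model (LMM) lets the areas share information.

Let $d_i$ be the causal effect in area $i$, and let $\tilde d_i$ be its conditional expectation given the data, the best predictor (BP). By orthogonality, the mean squared prediction error (MSPE) of any predictor $\check d_i$ satisfies
\begin{equation}
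\MSPE(\check d_i)=\E(\check d_i-d_i)^2=\MSPE(\tilde d_i)+\E(\check d_i-\tilde d_i)^2.\label{eq:pyth}
\end{equation}
The empirical BP (EBP) substitutes estimates for the parameters in $\tilde d_i$. The main theorem of Li, Zhang and Jiang (2026; hereafter LZJ), their Theorem 3, says that the EBP based on a truncated root of the likelihood equation is asymptotically at least as good as any other predictor. By (\ref{eq:pyth}), the task is to show that the EBP approaches the BP in mean square. Most of the work lies in locating a root near the true parameter with very high probability.

The only proof known to us is that of LZJ, which treats this step in the manner of Cram\'er (1946). The log-likelihood is expanded to third order on a shrinking ball. The score, the Hessian and the third derivatives are controlled on three separate events through the Marcinkiewicz--Zygmund inequality. The BP is then expanded near the true parameter, and bounded separately away from it. Second-order MSPE approximations for fixed designs (Prasad and Rao 1990; Das, Jiang and Rao 2004), from which the order $1/m$ is familiar, also proceed by expansion. In particular, the general theorem of Das {\it et al.} (2004) requires moment bounds for three orders of derivatives.

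We replace this local analysis by an exact calculation. Once the correlation of the random effects is replaced by their covariance, the model is linear in both mean and covariance matrix. The derivative of the log-likelihood in the direction away from the true parameter then has a nonpositive expectation at every parameter value, and the only inequality needed to see this is $\Sigma-\Sigma_*\le\Sigma$, where $\Sigma_*$ is the true covariance matrix. Moreover, because only finitely many treatment patterns are possible, the random part of the whole score function is carried by a single finite-dimensional sample mean. These two facts give a root, and bound the errors of all roots in a compact set, at once. There is no Hessian, remainder term or shrinking radius to control.

Several of the tools are classical. Linear covariance structures were studied by Anderson (1973). Locating a root from the sign of the outward score on a sphere goes back to Aitchison and Silvey (1958); see also Crowder (1986). Reduction to a sample mean is standard for exponential families (e.g., Berk 1972). Closest in spirit are Zwiernik, Uhler and Richards (2017), who use concavity of the likelihood on a large region for i.i.d.\ linear covariance models, and Dicker and Erdogdu (2017), who compare a variance-components likelihood with its population version through a uniform Hanson--Wright inequality. From LZJ we keep the use of (\ref{eq:pyth}) and the treatment of an exceptional event by the Cauchy--Schwarz inequality. No result of these papers is invoked in the proofs.

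Section 2 describes the model and gives a one-line formula for the BP. The results are stated in Section 3 and proved in Section 4. Section 5 comments on the choice of the root.

\section{Best prediction under the linear mixed model}
Area $i$ has $N_i$ units, of which the first $n_i$ are sampled, $1\le i\le m$. The potential outcomes follow the LMM of LZJ,
\[
Y_{ij}(r)=x_{ij}'(\beta_0+r\beta_1)+\alpha_{i0}+r\alpha_{i1}+\epsilon_{ij}(r),\qquad 1\le j\le N_i,\quad r=0,1.
\]
The $x_{ij}$ are nonrandom vectors of fixed dimension. The pair $\alpha_i=(\alpha_{i0},\alpha_{i1})'$ is normal with mean zero, variances $\sigma_0^2,\sigma_1^2$ and correlation $\rho$, and $\epsilon_{ij}(r)\sim N(0,\tau^2)$. The treatment assignments form a random vector $W_i=(W_{ij})_{j\le n_i}\in\{0,1\}^{n_i}$, whose distribution is arbitrary. All the $\alpha_i$, $\epsilon_{ij}(r)$ and $W_i$ are mutually independent. The data are $W=(W_i)$ and $Y=(Y_i)$, where $Y_i=[Y_{ij}(W_{ij})]_{j\le n_i}$. Estimators and predictors are measurable functions of $(Y,W)$.

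Write $\beta=(\beta_0',\beta_1')'$, $\phi=(\sigma_0^2,\sigma_1^2,\rho,\tau^2)'$ and $\psi=(\beta',\phi')'$. The parameter space $\Psi$ is given by $\sigma_0^2,\sigma_1^2,\tau^2\ge0$ and $|\rho|\le1$, and $\Psi^{\rm o}$ is its interior. A subscript $*$ indicates evaluation at the true parameter, $\psi_*$.

Given $W$, the $Y_i$ are independent $N(D_i\beta,\Sigma_i)$. Here $D_i$ has rows $(x_{ij}',W_{ij}x_{ij}')$ and $\Sigma_i=\Sigma(W_i)$, where, with ${\bf 1}$ a vector of ones,
\begin{equation}
\Sigma(w)=\tau^2I+\sigma_0^2{\bf 11}'+\rho\sigma_0\sigma_1({\bf 1}w'+w{\bf 1}')+\sigma_1^2ww'\ \ge\ \tau^2I.\label{eq:sigma}
\end{equation}
With $\bar X_i=N_i^{-1}\sum_{j\le N_i}x_{ij}$, the area-specific causal effect is
\[
d_i=\frac1{N_i}\sum_{j=1}^{N_i}\{Y_{ij}(1)-Y_{ij}(0)\}
=\bar X_i'\beta_1+\alpha_{i1}+\frac1{N_i}\sum_{j=1}^{N_i}\{\epsilon_{ij}(1)-\epsilon_{ij}(0)\}.
\]
Given $W$, the pair $(Y_i,d_i)$ is normal and independent of the other areas, and
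\begin{equation}
\kappa_i={\rm Cov}(Y_i,d_i|W)=\rho\sigma_0\sigma_1{\bf 1}+\sigma_1^2W_i+N_i^{-1}\tau^2(2W_i-{\bf 1}).\label{eq:kappa}
\end{equation}
Hence, if $\tau^2>0$, the conditional expectation of $d_i$ given the data, under $\psi$, is
\begin{equation}
g_i(\psi)=\bar X_i'\beta_1+\omega_i'(Y_i-D_i\beta),\qquad \omega_i=\Sigma_i^{-1}\kappa_i.\label{eq:bp}
\end{equation}
This is the function $g_i$ of LZJ in matrix form, and the BP is $\tilde d_i=g_i(\psi_*)$.

\section{Estimation, prediction and inference}
We assume the following.

{\it A1.} $\psi_*\in\Psi^{\rm o}$.

{\it A2.} The $n_i$ and $x_{ij}$ are bounded.

{\it A3.} $\liminf_{m\to\infty}\lambda_{\min}(B_{mr})>0$ for $r=1,2$, where
\[
B_{m1}=\frac1m\sum_{i=1}^m\E(D_i'\Sigma_{i*}^{-1}D_i),\qquad
B_{m2}=\frac1m\sum_{i=1}^m\left[\E\,\tr\left(\Sigma_{i*}^{-1}\frac{\partial\Sigma_{i*}}{\partial\phi_j}\Sigma_{i*}^{-1}\frac{\partial\Sigma_{i*}}{\partial\phi_k}\right)\right]_{1\le j,k\le4}.
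\]

These are the conditions of Theorem 3 of LZJ, without its upper bounds on $B_{mr}$. LZJ display $B_{m2}$ without the expectation over $W$, but use it as an expected information. If their condition is instead read as holding almost surely for the random matrix, it implies A3, by concavity of $\lambda_{\min}$ and Fatou's lemma.

Throughout, $K$ is any fixed compact subset of $\Psi^{\rm o}$ with $\psi_*$ in its interior; it need not be small. We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The positive constants $c,C$ may change from line to line. They may depend on $K$, but not on $m$, $i$, $N_i$, the variable $\psi$ or the data. All statements are for sufficiently large $m$.

\subsection{Roots of the likelihood equation}
Define
\[
\gamma=(\sigma_0^2,\sigma_1^2,\rho\sigma_0\sigma_1,\tau^2)',\qquad \theta=(\beta',\gamma')',\qquad h=\theta-\theta_*.
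\]
By (\ref{eq:sigma}) and (\ref{eq:kappa}), $D_i\beta$, $\Sigma_i$ and $\kappa_i$ are linear in $\theta$, and by A2 their coefficients are bounded. On $\Psi^{\rm o}$ the map $\psi\mapsto\theta$ is smooth and one-to-one, with Jacobian determinant $\sigma_0\sigma_1>0$. We therefore use $\psi$ and $\theta$ as two sets of coordinates for the same point. Up to an additive term free of $\psi$, the log-likelihood is $l=\sum_{i=1}^ml_i$, where
\begin{equation}
l_i=-\tfrac12\left(\log\det\Sigma_i+\Delta_i'\Sigma_i^{-1}\Delta_i\right),\qquad \Delta_i=Y_i-D_i\beta.\label{eq:lik}
\end{equation}
A {\it root} is a point of $\Psi^{\rm o}$ at which $\partial l/\partial\psi=0$ or, equivalently, $\nabla l=\partial l/\partial\theta=0$. Fix $\delta_0>0$ such that the ball $|h|\le\delta_0$ lies in $K$.

\medskip
{\bf Lemma 1.} Under A1--A3, there are random variables $\xi=\xi_m\ge0$, with $\E(\xi^q)=O(m^{-q/2})$ for every $q>0$, such that (i) every root in $K$ satisfies $|h|\le\xi$; and (ii) $K$ contains a root whenever $\xi<\delta_0$.

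\medskip
By Markov's inequality, the probability that $K$ contains no root is then $O(m^{-q})$ for every $q$. The proof of Lemma 1 is in Section 4.1.

\subsection{Asymptotic optimality of EBP}
One bound, valid both near $\psi_*$ and far from it, carries the estimation error over to the predictor. Let $e_i=Y_i-D_i\beta_*$.

\medskip
{\bf Lemma 2.} Under A1 and A2, every $\psi\in\Psi$ with $\tau^2>0$ satisfies
\[
|g_i(\psi)-g_i(\psi_*)|\le C|h|\left(1+\frac{|e_i|+|h|}{\tau^2}\right).
\]

We truncate exactly as LZJ do, following Jiang and Torabi (2020). Fix $0<a<b$ and $\psi_{\rm o}\in\Psi^{\rm o}$. For an estimator $\hat\psi\in\Psi$, put $\hat\psi_{\rm t}=\hat\psi$ if $\hat\tau^2>a/m$ and $|\hat\psi|\le bm$, and $\hat\psi_{\rm t}=\psi_{\rm o}$ otherwise. The truncated EBP is $\hat d_{i,\rm t}=g_i(\hat\psi_{\rm t})$. Let ${\cal A}$ be the event that $\hat\psi$ is a root lying in $K$.

\medskip
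{\bf Theorem 1.} Suppose that A1--A3 hold. Let $\hat\psi$ be any estimator that is a root in $K$ whenever $K$ contains one or, more generally, any estimator with $\Prob({\cal A}^c)=O(m^{-14})$. Then, for every $1\le i\le m$ and every predictor $\check d_i$,
\[
\MSPE(\hat d_{i,\rm t})\le\MSPE(\check d_i)+C/m.
\]
In particular, $\limsup_{m\to\infty}\{\MSPE(\hat d_{i,\rm t})-\MSPE(\check d_i)\}\le0$.

\medskip
Lemma 2 and Theorem 1 are proved in Sections 4.2 and 4.3.

\medskip
{\bf Note.} Theorem 1 contains Theorem 3 of LZJ. Their estimator is constructed to be a root within $m^{\delta-1/2}$ of $\psi_*$, for a fixed $0<\delta<1/2$, outside an event whose probability is $O(m^{-q})$ for every $q$. It therefore meets our hypothesis, however it is defined on that event. The existence of such an estimator, which is their Lemma 1, also follows from our Lemma 1: take the lexicographically first root in $K$ and apply Markov's inequality to $\xi$.

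\subsection{Asymptotic normality of EBP}
The other main result of LZJ, their Theorem 4, is now a consequence. Let $\hat d_i=g_i(\hat\psi)$, and let $\tau_i^2(\phi,W_i)={\rm var}(\alpha_{i1}|Y,W)$, computed under $\phi$. Formula (31) of LZJ is this variance written out.

\medskip
{\bf Corollary 1.} Under the conditions of Theorem 1, if $m,N_i\to\infty$, then
\[
(\hat d_i-d_i)/\tau_i(\hat\phi,W_i)\stackrel{\rm d}{\longrightarrow}N(0,1).
\]

The ratio may be given any value where it is undefined. The further conditions that LZJ impose on $W_i$ are not needed. The proof is in Section 4.4.

\section{Proofs of Lemmas 1 and 2, Theorem 1 and Corollary 1}
Put $u_i=D_i(\beta-\beta_*)$ and $H_i=\Sigma_i-\Sigma_{i*}$, so that $\Delta_i=e_i-u_i$. Given $W$, we have $e_i\sim N(0,\Sigma_{i*})$. Hence, by A2, each moment of $|e_i|$ and of $|Y_i|$ is bounded uniformly in $i$ and $m$.

\subsection{Proof of Lemma 1}
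{\it 1. The mean of the score.} By linearity, the derivatives of $D_i\beta$ and $\Sigma_i$ in the direction $h$ are exactly $u_i$ and $H_i$. With $Q_i=\Sigma_i^{-1}$, differentiating (\ref{eq:lik}) gives
\[
2h'\nabla l_i=2u_i'Q_i\Delta_i+\tr\{Q_iH_iQ_i(\Delta_i\Delta_i'-\Sigma_i)\}.
\]
Since $\E(\Delta_i|W)=-u_i$ and $\E(\Delta_i\Delta_i'-\Sigma_i|W)=u_iu_i'-H_i$, we obtain
\begin{align}
2\E(h'\nabla l_i|W)&=-2u_i'Q_iu_i+u_i'Q_iH_iQ_iu_i-\tr(Q_iH_iQ_iH_i)\nonumber\\
&\le-u_i'Q_iu_i-\tr(Q_iH_iQ_iH_i),\label{eq:key}
\end{align}
because $H_i\le\Sigma_i$. Writing the last trace in an eigenbasis of $Q_i$ shows that it lies between $\lambda_{\min}^2(Q_i)|H_i|^2$ and $\lambda_{\max}^2(Q_i)|H_i|^2$. On $K$ we have $Q_i\ge cI$, so (\ref{eq:key}) is at most $-c(|u_i|^2+|H_i|^2)$.

Let $J=\partial\gamma/\partial\phi'$ at $\phi_*$ and $t=J^{-1}(\gamma-\gamma_*)$. By linearity and the chain rule, $H_i=\sum_jt_j\,\partial\Sigma_{i*}/\partial\phi_j$. Using $\Sigma_{i*}^{-1}\le\tau_*^{-2}I$ in the same eigenvalue bound, and then A3, we get
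\[
\frac1m\sum_{i=1}^m\E(|u_i|^2+|H_i|^2)\ge c\{(\beta-\beta_*)'B_{m1}(\beta-\beta_*)+t'B_{m2}t\}\ge c|h|^2.
\]
Therefore $m^{-1}\E(h'\nabla l)\le-c|h|^2$ at every point of $K$.

\medskip
{\it 2. The random part of the score.} By A2, all the $W_i$ take their values $w$ in one finite set. Let the vector $f(\theta)$ list, for every such $w$, the function $\log\det\Sigma(w)$ and all products of an entry of $\Sigma(w)^{-1}$ with a monomial in $\beta$ of degree at most two. Then $f$ is smooth, nonrandom, and free of $i$ and $m$. Multiplying (\ref{eq:lik}) by $\sum_w1_{(W_i=w)}=1$ and expanding the quadratic form gives
\[
l_i=f(\theta)'S_i,\qquad |S_i|\le C(1+|Y_i|^2),
\]
where $S_i$ is a function of $(Y_i,W_i)$ that does not involve $\theta$. Put $U=m^{-1}\sum_i(S_i-\E S_i)$. Since $\nabla f$ is bounded on $K$, we have $m^{-1}|\nabla l-\E(\nabla l)|\le C|U|$ simultaneously at all points of $K$.

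Also, $\E|U|^{2k}=O(m^{-k})$ for each positive integer $k$. Indeed, expand the $2k$th power of a coordinate of $mU$. By independence, a term has mean zero unless every index $i$ in it occurs at least twice. There are $O(m^k)$ such terms, and their means are bounded. By Jensen's inequality, $\E|U|^q=O(m^{-q/2})$ for all $q>0$.

\medskip
{\it 3. Conclusion.} Adding the two bounds, we have, everywhere on $K$,
\begin{equation}
m^{-1}h'\nabla l\le-c|h|^2+C|h||U|=-c|h|(|h|-\xi),\qquad \xi=(C/c)|U|.\label{eq:main}
\end{equation}
At a root the left side vanishes, which proves (i). If $\xi<\delta_0$, then (\ref{eq:main}) shows that $l$ has a negative outward derivative at every point of the sphere $|h|=\delta_0$. A maximizer of $l$ over the ball $|h|\le\delta_0$ is then an interior point, and hence a root. This proves (ii).\hfill$\square$

\subsection{Proof of Lemma 2}
From $\Sigma_i\omega_i=\kappa_i$ and $\Sigma_{i*}\omega_{i*}=\kappa_{i*}$ we get
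\[
\omega_i-\omega_{i*}=\Sigma_i^{-1}(\kappa_i-\kappa_{i*}-H_i\omega_{i*}).
\]
The vectors $\omega_{i*}$ and $\bar X_i$ are bounded. By linearity, $|\kappa_i-\kappa_{i*}|$, $|H_i|$ and $|u_i|$ are at most $C|h|$. Thus $|\omega_i-\omega_{i*}|\le C|h|/\tau^2$, by (\ref{eq:sigma}). The lemma follows, because (\ref{eq:bp}) gives
\[
g_i(\psi)-g_i(\psi_*)=\bar X_i'(\beta_1-\beta_{1*})-\omega_{i*}'u_i+(\omega_i-\omega_{i*})'(e_i-u_i).\tag*{$\square$}
\]

\subsection{Proof of Theorem 1}
By Lemma 1(ii) and Markov's inequality, $\Prob({\cal A}^c)=O(m^{-14})$ under either hypothesis. Apply Lemma 2 at $\hat\psi_{\rm t}$. On ${\cal A}$ we have $\hat\psi_{\rm t}=\hat\psi\in K$, so $|h|$ and $1/\tau^2$ are bounded, and $|h|\le\xi$ by Lemma 1(i). On ${\cal A}^c$, the truncation and the inequality $|\theta|\le2|\psi|$ show that $|h|$ and $1/\tau^2$ are at most $Cm$. Hence
\[
|\hat d_{i,\rm t}-\tilde d_i|\le C(1+|e_i|)(\xi+m^31_{{\cal A}^c}),
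\]
and the Cauchy--Schwarz inequality gives
\begin{equation}
\E(\hat d_{i,\rm t}-\tilde d_i)^2\le C\{\E(\xi^4)+m^{12}\Prob({\cal A}^c)\}^{1/2}\le C/m.\label{eq:l2}
\end{equation}
By (\ref{eq:pyth}), $\MSPE(\hat d_{i,\rm t})\le\MSPE(\tilde d_i)+C/m\le\MSPE(\check d_i)+C/m$.\hfill$\square$

\subsection{Proof of Corollary 1}
Let $\kappa_i(s)$ be (\ref{eq:kappa}) with $s$ in place of $N_i^{-1}$, and put
\[
v_i(\phi,s)=\sigma_1^2+2s\tau^2-\kappa_i(s)'\Sigma_i^{-1}\kappa_i(s).
\]
Given $W$, the error $\tilde d_i-d_i$ is exactly $N(0,v_i(\phi_*,N_i^{-1}))$. Likewise, $v_i(\phi,0)=\tau_i^2(\phi,W_i)$. At $\phi_*$ this is ${\rm var}(\omega'e_i-\alpha_{i1}|W)$ with $\omega=\Sigma_{i*}^{-1}\kappa_{i*}(0)$. It is positive, being at least $\tau_*^2|\omega|^2$, and equal to $\sigma_{1*}^2$ if $\omega=0$.

As $i$ and $W_i$ vary, $v_i$ ranges over finitely many functions, each continuous and positive at $(\phi_*,0)$. Moreover, $\hat\phi\to\phi_*$ in probability, by Lemma 1(i). Hence $v_i(\phi_*,N_i^{-1})\ge c$ eventually, and $\tau_i^2(\hat\phi,W_i)/v_i(\phi_*,N_i^{-1})\to1$ in probability. Finally, $\hat d_i=\hat d_{i,\rm t}$ on ${\cal A}$, so $\hat d_i-\tilde d_i\to0$ in probability by (\ref{eq:l2}). Slutsky's theorem completes the proof.\hfill$\square$

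\section{An extension and concluding remarks}
The root used by LZJ is selected from a ball centered at the unknown $\psi_*$, and our set $K$ must contain $\psi_*$. This dependence is easily removed. The derivation of (\ref{eq:main}) uses $K$ only through a lower bound on $Q_i$ and an upper bound on $\nabla f$. For $L\ge1$, on the set $\{\psi\in\Psi^{\rm o}:|\psi|\le L,\ \tau^2\ge1/L\}$, we have $Q_i\ge cL^{-1}I$ and $|\nabla f|\le CL^4$, with $c,C$ free of $L$. Every root in this set therefore satisfies $|h|\le CL^6|U|$. Take $L=\log m$. The set then eventually contains $K$ and, by Markov's inequality, all of its roots lie in $K$ outside an event of probability $O(m^{-14})$. Consequently, Theorem 1 and Corollary 1 apply to any rule that returns a root with $|\psi|\le\log m$ and $\tau^2\ge1/\log m$ whenever there is one. Such a rule requires no knowledge of $\psi_*$.

Finally, the proof of (\ref{eq:l2}) uses only the independence of the areas, the conditional means and covariance matrices of the $Y_i$, and bounds on their moments. In Theorem 1, normality is otherwise needed only to identify (\ref{eq:bp}) as the conditional expectation of $d_i$.

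\end{document}
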